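# Minimax Optimal Soft Selection under Repeated Drift via Cyclic Density Ratio Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much can be learned from old training data when the distribution keeps changing and each change is simple, though possibly large. Suppose that every $N$ steps the joint density is multiplied by an unknown factor describable with $k$ bits, and that the density ratios of the present to the past are at most $G$. For a class of VC dimension $d$, we prove that the minimax excess risk at the present time has order $\sqrt{(kG/N)\log(1+d/(kG))}$. The number of samples needed per change is thus logarithmic in $d$, whereas bounds based on the magnitude of drift need it to be linear. This rate is a case of one formula, tight up to absolute constants, for every schedule of changes. We also find the optimal rate of methods that pool the past into $m$ windows. With one recent and one old window, order $\sqrt d$ samples per change are unavoidable. The upper bounds are attained by sample weights computed before the hypothesis space is chosen.

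**Keywords:** Training data selection; data drift; joint density ratio estimation; minimax rates

## 1. Introduction

A model trained on a data stream has few samples from the present distribution and many from earlier ones. The larger the model, the more it depends on the earlier samples. A basic question for training data selection is therefore how fast data must arrive for a model of a given size to keep up with drift.

The classical answer measures drift by its magnitude. If consecutive distributions differ by at most $\delta$ in total variation, the optimal excess risk for VC dimension $d$ has order $(d\delta)^{1/3}$ (Barve and Long, 1997; Long, 1999). Later work refines the distance and adapts to it (Mohri and Muñoz Medina, 2012; Mazzetto and Upfal, 2023). When a change of constant size occurs every $N$ steps, these bounds require $N$ to grow linearly in $d$.

Matsuno (2025) proposes to correct old samples instead. That paper's method, TSJD, weights them by an estimated joint density ratio between recent and old data, before the hypothesis space is known. This should help when the change is simpler than the model. However, the bound for TSJD contains the complexity of the model on the $N$ recent samples, so it does not establish such a gain. Moreover, simple changes accumulate. After $J$ changes of $k$ bits each, the ratio between present and past takes $Jk$ bits, while the present still supplies only $N$ samples.

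We show that this accumulation costs exactly a logarithm. Each bit of change that occurred $n$ steps ago adds about $1/n$ to the squared minimax risk, and only the $d$ most recent bits count. To attain this rate we propose SSCT, Soft Selection by Cyclic Tests. It estimates the ratios of all windows in a growing sequence together, in such a way that their errors add in squares.

The contributions are the following.

- We construct SSCT and prove an oracle inequality for it on arbitrary independent streams (Sections 3, 4.2 and 4.3).
- We determine the minimax excess risk for every schedule of changes. For repeated changes, $N$ must grow like $k\log(d/k)$, and this suffices (Section 4.1).
- We determine the minimax risk of $m$-window methods for every $m$. Every two-window method, including TSJD, needs $N$ of order $\sqrt{kd}$ (Section 4.1).
- We treat local drifts whose number, times, regions and sizes are unknown (Section 5).

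Complete proofs follow the references, in the supplementary material.

## 2. Preliminary

### 2.1. Problem Formulation

Let $\mathcal Z=\mathcal X\times\mathcal Y$. We observe independent samples $z_t\sim P_t$ for $t\in[T]:=\{1,\dots,T\}$. **The index $t$ is the age of a sample**, so $z_1$ is the newest. The test distribution is $Q$. We write $P[f]=\int f\,dP$, and $gP$ for the measure with density $g$ with respect to $P$. The norm $\|\mu\|$ is the total mass of $|\mu|$, and $\mathrm{TV}(P,P')=\|P-P'\|/2$.

Each hypothesis $h\in\mathcal H$ has a loss $\ell_h:\mathcal Z\to[0,1]$ and an excess risk
$$\mathcal E(h):=Q[\ell_h]-\inf_{h'\in\mathcal H}Q[\ell_{h'}].$$
The *dimension* of $\mathcal H$ is the pseudo-dimension of $\{\ell_h:h\in\mathcal H\}$. For binary classifiers with the zero-one loss, it is the VC dimension. Following Matsuno (2025), a soft selection method outputs weights $w_t\ge0$. Then $\mathcal H$ is chosen, and a minimizer $\widehat h$ of $\sum_tw_t\ell_h(z_t)$ is trained.

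We measure drift by the number of bits needed to describe it.

**Definition 1 (Drift model and profile)** *Fix integers $1\le N<T$ and $G\ge2$. A drift model is a nonempty set $\Theta$ of sequences $(r_1,\dots,r_T)$ of functions $\mathcal Z\to[0,G]$ with $r_1=\dots=r_N\equiv1$. A profile is a nondecreasing map $b:[T]\to\mathbb Z_{\ge0}$ with $b(N)=0<b(N+1)$. The model has profile $b$ if, for every $n$, its members have at most $2^{b(n)}$ distinct prefixes $(r_1,\dots,r_n)$.*

**Assumption 1 (Describable drift)** *Some unknown sequence in $\Theta$ satisfies $Q=r_tP_t$ for all $t\in[T]$.*

Nothing else is assumed about $Q$. A stable recent window and a bound $G$ on the ratio also appear in the analysis of TSJD. Theorem 11 below does not need Assumption 1.

**Example 1 (One change)** *A single change at age $N$, whose ratio is one of $2^k$ functions, gives $b(n)=k$ for $n>N$.*

**Example 2 (Repeated changes)** *Every $N$ steps, the density is multiplied by one of $2^k$ functions. The list of functions may vary with time. This gives $b(n)=k(\lceil n/N\rceil-1)$.*

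Our lower bounds apply to all learners, whether or not they use weights.

**Definition 2 (Minimax risks)** *Let $\mathfrak M(\Theta):=\inf_{\widehat h}\sup\mathbb E\,\mathcal E(\widehat h)$. The supremum is over streams satisfying Assumption 1. The infimum is over all learners, which know $\Theta$ and $\mathcal H$, may randomize, and may output classifiers outside $\mathcal H$.*

*An $m$-window learner fixes $0=t_0<t_1\le\dots\le t_m\le T$ in advance and uses the data only through the $m$ multisets $\{z_t:t_{i-1}<t\le t_i\}$. Restricting the infimum to these learners, with the best choice of windows, defines $\mathfrak M_m(\Theta)$.*

Training on recent data is a one-window method. TSJD is a two-window method.

### 2.2. Related Works

**Time-Based Weights.** Mazzetto and Upfal (2023) compete with the best window under unknown drift. Baby et al. (2025) use wavelet estimates of the loss sequence, and Brock and Nagler (2026a,b) obtain fast rates and sharper drift terms. These analyses charge old samples for their bias and do not correct it. Gafni et al. (2026) reuse data from recurring regimes. In our setting no distribution need recur.

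**Structured Changes.** The idea of counting possible changes is due to earlier work. Bartlett et al. (2000) learn concept sequences with restricted structure, and Min and Russo (2023) bound bandit regret by an entropy rate. Their guarantees are averaged over time. Data selection concerns the risk at one given time, which an average does not control.

**Density Ratio Estimation.** Modeling a ratio while leaving the distributions unrestricted is classical (Qin, 1998). Fakoor et al. (2024) fit time-varying ratios, and Zhang et al. (2023) prove time-averaged bounds under continuous covariate shift. Rhodes et al. (2020) multiply ratios along a chain of intermediate distributions, which is the closest algorithmic idea to ours. To our knowledge, neither the rates below nor a logarithmic dependence on $d$ at a fixed time was known.

Our method borrows minimum distance estimation from Yatracos (1985) and penalized pairwise comparisons from Baraud et al. (2017). It telescopes over sample sizes as in multilevel Monte Carlo (Giles, 2008), and its analysis uses offset symmetrization (Liang et al., 2015). The main new step is Lemma 8.

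## 3. Proposed Method

Section 3.1 defines the candidates among which SSCT chooses. Section 3.2 gives the test and the algorithm.

### 3.1. Notation and Assumption

Choose nested windows of lengths $N=n_0<n_1<\dots<n_L\le T$, where $L\ge0$, and put
$$\bar P_i:=\frac1{n_i}\sum_{t\le n_i}P_t,\qquad \widehat P_i[f]:=\frac1{n_i}\sum_{t\le n_i}f(z_t).$$
Let $G_0=1$ and $G_i=G$ for $i\ge1$. The *effective size* of window $i$ is $M_i:=n_i/G_i$. We require $M_i\ge2M_{i-1}$ for $i\in[L]$.

For each $i\in[L]$, choose a nonempty class $\mathcal G_i$ of functions $\mathcal Z\to[0,G]$, intended to contain $dQ/d\bar P_i$. Equip it with a cost $\kappa_i:\mathcal G_i\to\mathbb Z_{\ge1}$. We require that, for every $s$, the functions of cost at most $s$ have at most $e^s$ distinct restrictions to any $2T$ points. Set $\mathcal G_0=\{1\}$ and $\kappa_0=0$.

A *chain* is a tuple $g=(g_0,\dots,g_L)$ with $g_i\in\mathcal G_i$. Its complexity and approximation error are
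$$\mathcal C(g):=\sum_{i=1}^L\frac{\kappa_i(g_i)}{M_{i-1}},\qquad \tau(g):=\sum_{i=0}^L\|g_i\bar P_i-Q\|.\tag{1}$$
Let $\lambda(g)$ be the smallest number of the form $2^j/\sqrt N$, $j\in\mathbb Z_{\ge0}$, that is at least $\sqrt{\mathcal C(g)}$. The chain is *admissible* if $\lambda(g)\le1$.

### 3.2. Algorithm of SSCT

Suppose that $g_i\bar P_i=Q$ for every $i$. Then any bounded functions $f_0,\dots,f_{L+1}$ with $f_0=f_{L+1}=0$ satisfy
$$\sum_{i=0}^L\bar P_i[g_i(f_i-f_{i+1})]=0.$$
SSCT tests this identity around the cycle $0,f_1,\dots,f_L,0$. Window $i$ evaluates only functions of levels $i$ and $i+1$. Hence a short window is never asked to verify a long history.

For admissible chains $g,g'$, let $\lambda=\max\{\lambda(g),\lambda(g')\}$ and define
$$f_i:=\operatorname{clip}_{[-1,1]}\Big(\frac{g_i-g_i'}{\lambda g_i'}\Big),\qquad \Delta_i:=f_i-f_{i+1}\qquad(0\le i\le L),\tag{2}$$
with $f_{L+1}:=0$. Here $0/0=0$ and $a/0=\infty$ for $a>0$. Note that $f_0=0$. The evidence against $g$ supplied by $g'$ is
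$$\widehat D(g,g'):=\sum_{i=0}^L\widehat P_i\Big[g_i\Big(\Delta_i-\frac\lambda8\Delta_i^2\Big)\Big].$$
The score of $g$ is
$$S(g):=513\,\lambda(g)+\sup_{g'\text{ admissible}}\big\{\widehat D(g,g')-513\,\lambda(g')\big\}.\tag{3}$$

> **Algorithm 1** SSCT
>
> **Input:** Samples $z_1,\dots,z_T$, windows $n_i$, classes $\mathcal G_i$, costs $\kappa_i$.
>
> **Step 1.** Find an admissible chain $\widehat g$ whose score is within $N^{-1/2}$ of the infimum. If no chain is admissible, return uniform weights.
>
> **Step 2.** Set $w_t=\widehat g_L(z_t)/n_L$ for $t\le n_L$, and $w_t=0$ otherwise.
>
> **Output:** Weights $w_1,\dots,w_T$.

**Remark 3** *SSCT uses $L+1$ windows and never accesses $\mathcal H$. Step 1 is an exhaustive search. Our results concern sample size, and we make no claim of computational efficiency.*

## 4. Theoretical Analysis

Below, $C$ denotes an absolute constant that may change between occurrences, and $\asymp$ denotes equality up to absolute constants. We assume the usual measurability of suprema and selections.

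### 4.1. Main Result

For a profile $b$, let
$$a_j:=\max\{n\in[T]:b(n)<j\}.$$
This is the age of the $j$-th most recent bit of drift. It equals $T$ if there are fewer than $j$ bits.

**Theorem 4 (Minimax rate)** *Let $\mathcal H$ be any binary class of VC dimension $d\ge2$, with the zero-one loss. For every profile $b$,*
$$\sup_{\Theta\text{ with profile }b}\mathfrak M(\Theta)\asymp\min\{1,\rho\},\qquad \rho^2:=\sum_{j=1}^d\frac1{\max\{N,\,a_j/G\}}.\tag{4}$$
*For every such $\Theta$, SSCT attains the upper bound knowing only $d$ about $\mathcal H$. The same weights give $\mathbb E\,\mathcal E(\widehat h)\le C\rho$ for every hypothesis space of dimension at most $d$ with a loss in $[0,1]$.*

**Corollary 5 (Repeated changes)** *For the profile of Example 2 and $T\ge N\lceil d/k\rceil$,*
$$\rho^2\asymp\frac{kG}{N}\log\Big(1+\frac d{kG}\Big).$$

The next theorem measures what is lost by pooling samples of different ages.

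**Theorem 6 (Minimax rate with $m$ windows)** *Let $\mathcal H$ be as in Theorem 4. Let $b$ be the profile of Example 2, with $k\ge4$ and $T\ge N\lceil d/k\rceil$. For every $m\ge1$,*
$$\sup_{\Theta\text{ with profile }b}\mathfrak M_m(\Theta)\asymp\min\{1,\rho_m\},\qquad \rho_m^2:=\frac{kG}{N}\,m\left(\Big(1+\frac d{kG}\Big)^{1/m}-1\right).$$
*SSCT with at most $m$ windows attains the upper bound.*

Table 1: Order of the number $N$ of samples per change that is necessary and sufficient for a small excess risk $\varepsilon$, when $d\ge2kG$.

| Learners | Samples per change |
|---|---|
| One window | $d/\varepsilon^2$ |
| Two windows (the design of TSJD) | $\sqrt{kGd}/\varepsilon^2$ |
| Unrestricted (attained by SSCT) | $kG\log(d/(kG))/\varepsilon^2$ |

**Remark 7** *The upper bounds hold for every model with the given profile, and the lower bounds hold for a worst such model. The logarithm is already necessary for very simple changes. When $G=2$ and $k=1$, the hard instance for Corollary 5 keeps the input distribution fixed, and each change moves the label probability at a single input.*

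Sections 4.2 and 4.3 develop the upper bounds, and Section 4.4 develops the lower bounds.

### 4.2. Error Bound of $\widehat g$

With the notation of Eq. (2), define
$$D_\theta(g,g'):=\sum_{i=0}^L\bar P_i[g_i(\Delta_i-\theta\lambda\Delta_i^2)].$$
The first lemma says that an accurate chain passes every test and exposes every chain whose last ratio is inaccurate. Its constants do not depend on $L$.

**Lemma 8 (Cycle inequality)** *For admissible $g,g'$,*
$$D_0(g,g')\le2\tau(g),\qquad \|g_L\bar P_L-Q\|\le2D_{1/4}(g,g')+\lambda+14\,\tau(g').$$

The gap between $D_0$ and $D_{1/4}$ absorbs the sampling noise.

**Lemma 9** *There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le128/\sqrt N$ such that, simultaneously for all admissible $g,g'$,*
$$D_{1/4}(g,g')-512\lambda-\zeta\le\widehat D(g,g')\le D_0(g,g')+512\lambda+\zeta.$$

Together, the two lemmas control the selected chain.

**Theorem 10** *For every admissible chain $g$,*
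$$\mathbb E\big[\|\widehat g_L\bar P_L-Q\|+\lambda(\widehat g)\big]\le C\lambda(g)+18\,\tau(g).$$

### 4.3. Generalization Error Bound of $\widehat h$

**Theorem 11 (Oracle inequality)** *Let $Q,P_1,\dots,P_T$ be arbitrary. For every $d\ge1$ and every $\mathcal H$ of dimension at most $d$, the model trained with the weights of SSCT satisfies*
$$\mathbb E\,\mathcal E(\widehat h)\le C\inf_{\text{chains }g}\left\{\sqrt{\sum_{i=1}^L\frac{\kappa_i(g_i)}{M_{i-1}}+\frac d{M_L}}+\tau(g)\right\}.$$

**Remark 12** *The dimension $d$ is charged only to the longest window. Each ratio is charged to the window just before it, and all these terms lie under one square root. Drift within the recent window, misspecified classes, and ratios exceeding $G$ enter additively through $\tau(g)$.*

### 4.4. Lower Bound Construction

Let $\mathcal Y=\{\pm1\}$, and let $\mathcal H$ shatter $x_1,\dots,x_d$. For each $j<d$, choose integers $u_j\ge N$ and $l_j\ge0$, and set
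$$c_j(t):=\begin{cases}+1,&t\le u_j+l_j,\\-1,&u_j+l_j<t\le u_j+2l_j,\\0,&t>u_j+2l_j.\end{cases}$$
Define
$$\Sigma:=\sum_{j<d}\frac1{\max\{N,u_j/G\}},\qquad \pi_j:=\frac1{\Sigma\max\{N,u_j/G\}}.$$
Let $\beta_t=1$ for $t\le N$ and $\beta_t=2/G$ for $t>N$. For $\sigma\in\{\pm1\}^{d-1}$ and $0<\gamma\le1/3$, put
$$P_t^\sigma(x_j,y)=\beta_t\pi_j\frac{1+\gamma\sigma_jc_j(t)y}2\quad(j<d),\qquad P_t^\sigma(x_d,y)=\frac{1-\beta_t}2,$$
and $Q^\sigma=P_1^\sigma$. Then $Q^\sigma=r_tP^\sigma_t$, where $r_t\equiv1$ for $t\le N$. For $t>N$,
$$r_t(x_j,y)=\frac G2\cdot\frac{1+\gamma\sigma_jy}{1+\gamma\sigma_jc_j(t)y}\le G\quad(j<d),\qquad r_t=0\text{ elsewhere}.\tag{5}$$
We define this stream for all $t\ge1$ and regard a learner as ignoring the samples older than $T$.

**Lemma 13** *Let $\gamma\le\min\{1,\sqrt\Sigma\}/12$. Suppose that, for each $j<d$, a learner is invariant under permutations of the samples with ages in $I_j:=(u_j,u_j+2l_j]$. Then $\mathbb E\,\mathcal E(\widehat h)\ge\gamma/4$ for some $\sigma$.*

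If all $l_j$ are zero, the lemma applies to every learner. A positive $l_j$ hides a change inside a window, where the two opposite label biases cancel.

## 5. Application to Local Drifts

Local drifts (Liu et al., 2017; Hinder et al., 2022) are the case that motivated TSJD. Let $\mathcal A$ be a class of subsets of $\mathcal Z$ with VC dimension $\nu\ge1$. A *local change* multiplies the density by one constant on some $A\in\mathcal A$ and by another constant outside $A$, both in $[1/T,T]$. For example, one label may become more frequent inside a box.

Consider a stream of distributions $P_t^\circ$ with $P_1^\circ=Q$ and $Q\le GP_t^\circ$ for all $t$. Suppose that $P_t^\circ=P_{t+1}^\circ$ except at ages $N\le v_1<v_2<\dots<T$, where $P_t^\circ$ is obtained from $P_{t+1}^\circ$ by a local change. The observed stream may also contain unstructured drift: we assume only $\|P_t-P_t^\circ\|\le t\delta$.

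**Corollary 14** *Let $T\ge2GN$. With inputs depending only on $\mathcal A,N,G,T$, SSCT satisfies, for every $d\ge1$ and every $\mathcal H$ of dimension at most $d$,*
$$\mathbb E\,\mathcal E(\widehat h)\le C\left(\sqrt{\nu\log T\,\Big(\frac1N+\sum_j\frac G{v_j}\Big)}+\sqrt{\frac{Gd}T}+GT\delta\right).$$

If the changes are at least $N$ steps apart, the first term is at most $C\sqrt{G\nu/N}\,\log T$. For constant $G$, the other two terms balance at the classical rate $(d\delta)^{1/3}$. The local changes themselves contribute nothing to $\delta$.

## 6. Conclusion

When drift is measured by the description length of its joint density ratios, the minimax risk is given by the harmonic sum in Eq. (4). Sample weights chosen before the model attain this risk. Under repeated simple changes, the necessary data rate grows only logarithmically with the dimension of the model, and no fixed number of windows achieves this. Finding efficient algorithms with the same rate for concrete drift models remains open.

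## Supplementary Material

### A. Proof of Lemma 8

Since $f_0=f_{L+1}=0$ and $2f_i\Delta_i=f_i^2-f_{i+1}^2+\Delta_i^2$, we have pointwise
$$\sum_{i=0}^L\Delta_i=0,\qquad\sum_{i=0}^Lf_i\Delta_i=\frac12\sum_{i=0}^L\Delta_i^2.\tag{6}$$
The first identity and $|\Delta_i|\le2$ give
$$D_0(g,g')=\sum_i(g_i\bar P_i-Q)[\Delta_i]\le2\tau(g).$$

For the second claim, put $\phi_i=\Delta_i-\frac\lambda4\Delta_i^2$ and $e_i=(|g_i-g_i'|-\lambda g_i')_+$. The definition of $f_i$ gives
$$g_i=(1+\lambda f_i)g_i'+e_if_i,$$
and $|f_i|=1$ wherever $e_i>0$. We bound the contributions of the two terms to $D_{1/4}(g,g')=\sum_i\bar P_i[g_i\phi_i]$.

By Eq. (6) and $1+\lambda f_i\le2$, pointwise
$$\sum_i(1+\lambda f_i)\phi_i=\frac\lambda2\sum_i\Delta_i^2-\frac\lambda4\sum_i(1+\lambda f_i)\Delta_i^2\ge0.$$
Each summand on the left has absolute value at most 6. Integrate against $Q$, and then replace $Q$ by $g_i'\bar P_i$ in the $i$-th summand. This gives
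$$\sum_i\bar P_i[(1+\lambda f_i)g_i'\phi_i]\ge-6\tau(g').$$

Where $|f_i|=1$, we have $f_i\Delta_i=1-f_if_{i+1}=|\Delta_i|$. Hence
$$f_i\phi_i\ge|\Delta_i|\Big(1-\frac\lambda4|\Delta_i|\Big)\ge\frac{|\Delta_i|}2.$$
Thus $e_if_i\phi_i\ge0$ for every $i$. Since $\Delta_L=f_L$, we also have $e_Lf_L\phi_L\ge e_L/2$. Consequently,
$$D_{1/4}(g,g')\ge\tfrac12\bar P_L[e_L]-6\tau(g').$$

Finally, $|g_L-g_L'|\le\lambda g_L'+e_L$ and $\bar P_L[g'_L]\le1+\tau(g')$. The triangle inequality gives
$$\|g_L\bar P_L-Q\|\le\lambda+2\tau(g')+\bar P_L[e_L].$$
The last two displays prove the claim. ∎

### B. Proof of Lemma 9

We use the following standard form of symmetrization. Let $(z_t')$ be an independent copy of the stream, and let $(\omega_t)$ be independent uniform signs.

**Lemma 15** *For every bounded family of pairs of functions $(A,V)$ and every $u>0$,*
$$\begin{aligned}&\mathbb E\exp\Big(un_i\sup_{(A,V)}\big\{(\widehat P_i-\bar P_i)[A]-(\widehat P_i+\bar P_i)[V]\big\}\Big)\\&\qquad\le\mathbb E\sup_{(A,V)}\exp\Big(u\sum_{t\le n_i}\big[\omega_t(A(z_t)-A(z_t'))-V(z_t)-V(z_t')\big]\Big).\end{aligned}$$

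*Proof.* The measure $\bar P_i$ is the expectation of the empirical measure of the copy. Jensen's inequality moves this expectation outside the supremum and the exponential. Exchanging $z_t$ and $z_t'$ whenever $\omega_t=-1$ preserves both the joint law and the terms in $V$. ∎

Lemma 9 is trivial if $L=0$, so let $L\ge1$. Fix a level $i$ and a value $\lambda=2^j/\sqrt N\le1$. Put
$$V=\tfrac\lambda{16}g_i\Delta_i^2,\qquad A^+=g_i\big(\Delta_i-\tfrac\lambda{16}\Delta_i^2\big),\qquad A^-=-g_i\big(\Delta_i-\tfrac{3\lambda}{16}\Delta_i^2\big),$$
and $X_i^\pm=(\widehat P_i-\bar P_i)[A^\pm]-(\widehat P_i+\bar P_i)[V]$. Expanding the definitions shows that
$$\widehat D-D_0=\sum_iX_i^+,\qquad D_{1/4}-\widehat D=\sum_iX_i^-.$$

Take $u=\lambda/(32G_i)$. Since $(A^\pm)^2\le(11/8)^2g_i^2\Delta_i^2\le2G_ig_i\Delta_i^2$, we have $u(A^\pm)^2\le V$. So, for $A=A^\pm$,
$$\mathbb E_\omega e^{u\omega(A(z)-A(z'))}\le e^{u^2(A(z)^2+A(z')^2)}\le e^{u(V(z)+V(z'))}.\tag{7}$$

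The functions $A^\pm$ and $V$ are pointwise functions of $g_i,g_i',g_{i+1},g_{i+1}'$, with the last two absent when $i=L$. For $s\ge1$, let $X^\pm_{i,j,s}$ be the supremum of $X_i^\pm$ over choices of these functions with costs at most $s$. They have at most $e^{4s}$ joint restrictions to the double sample. Bound the supremum in Lemma 15 by the sum over these restrictions and apply Eq. (7). This yields
$$\mathbb E\exp\big(\lambda M_iX^\pm_{i,j,s}/32\big)\le e^{4s}.$$
Define
$$\xi_i:=\max\Big\{0,\ \sup_{\pm,j,s}\Big(\frac{2^jM_i}{32\sqrt N}X^\pm_{i,j,s}-5s-j\Big)\Big\}.$$
Then $\mathbb Ee^{\xi_i}\le1+2\sum_{j\ge0,s\ge1}e^{-s-j}<e^2$, so $\mathbb E\xi_i\le2$.

Now take admissible $g,g'$, with $\max\{\lambda(g),\lambda(g')\}=\lambda=2^j/\sqrt N$. Let $s_i$ be the largest cost of the functions involved at level $i$. Since $M_i\ge2M_{i-1}$,
$$\sum_i\frac{s_i}{M_i}\le\frac32\big(\mathcal C(g)+\mathcal C(g')\big)\le3\lambda^2,\qquad\sum_i\frac j{M_i}\le\frac{2j}N\le\lambda^2.$$
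Therefore
$$\sum_iX_i^\pm\le\frac{32}\lambda\sum_i\frac{5s_i+j+\xi_i}{M_i}\le512\lambda+\zeta,\qquad\zeta:=32\sqrt N\sum_i\frac{\xi_i}{M_i}.$$
Finally, $\sum_i1/M_i\le2/N$ gives $\mathbb E\zeta\le128/\sqrt N$. ∎

### C. Proof of Theorem 10

We bound the maximum in the definition of $\lambda$ by the sum. The first inequality of Lemma 8 and the upper bound of Lemma 9 give
$$S(g)\le1025\,\lambda(g)+2\tau(g)+\zeta.$$
Next, use $g$ as the competitor in Eq. (3) for $\widehat g$. The second inequality of Lemma 8 and the lower bound of Lemma 9 give
$$S(\widehat g)\ge\tfrac12\big(\|\widehat g_L\bar P_L-Q\|+\lambda(\widehat g)\big)-1026\,\lambda(g)-7\tau(g)-\zeta.$$
Combine these with $S(\widehat g)\le S(g)+N^{-1/2}$, take expectations, and use $N^{-1/2}\le\lambda(g)$. ∎

### D. Proof of Theorem 11

We use two standard facts.

(i) If a class of $[0,1]$-valued functions has pseudo-dimension at most $d$, where $d\ge1$, then for fixed points $z_t$ and reals $c_t$,
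$$\mathbb E_\omega\sup_f\Big|\sum_t\omega_tc_tf(z_t)\Big|\le C\Big(d\sum_tc_t^2\Big)^{1/2}.$$
This is Dudley's bound combined with the uniform covering bound, for the measure with masses proportional to $c_t^2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.7).

(ii) If changing $\omega_t$ changes $Y(\omega)$ by at most $2c_t$, then $\mathbb Ee^{u(Y-\mathbb EY)}\le\exp(u^2\sum_tc_t^2/2)$. This is the bounded differences inequality.

Let $\mathcal F=\{\pm\ell_h:h\in\mathcal H\}\cup\{\pm1\}$. For integers $s\ge0$, put $\alpha_s=\sqrt{(d+s)/M_L}$ and
$$X_s:=\sup_{v\in\mathcal G_L:\,\kappa_L(v)\le s}\ \sup_{f\in\mathcal F}\big\{(\widehat P_L-\bar P_L)[vf]-\alpha_s(\widehat P_L+\bar P_L)[v]\big\}.$$
Condition on the double sample and fix $v$. Let
$$U=G_L\sum_{t\le n_L}\big(v(z_t)+v(z_t')\big),\qquad Y=\sup_{f\in\mathcal F}\sum_{t\le n_L}\omega_t\big((vf)(z_t)-(vf)(z_t')\big).$$
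Fact (i) gives $\mathbb E_\omega Y\le C\sqrt{dU}$. Each $f\in\mathcal F$ has constant sign, so fact (ii) applies with $c_t=\max\{v(z_t),v(z_t')\}$, and $\sum_tc_t^2\le U$. Hence
$$\mathbb E_\omega e^{uY}\le\exp\big(Cu\sqrt{dU}+u^2U/2\big)\le\exp(C_0d+u^2U)$$
for an absolute constant $C_0$.

Apply Lemma 15 with $V=\alpha_sv$ and $u=\alpha_s/G_L$. The terms in $V$ cancel $u^2U$. Summing over at most $e^s$ restrictions of $v$ gives
$$\mathbb E\exp(\alpha_sM_LX_s)\le e^{s+C_0d}.$$
Thus $\xi:=\max\{0,\sup_s(\alpha_sM_LX_s-2s-C_0d)\}$ satisfies $\mathbb Ee^\xi\le1+\sum_{s\ge0}e^{-s}<e$. It follows that $\mathbb E\xi\le1$ and
$$X_s\le C\alpha_s+\xi/\sqrt{M_L}\quad\text{for all }s.\tag{8}$$

Fix a chain $g$. If it is not admissible, then $\mathcal C(g)>1/4$ and the bound for $g$ is trivial. Otherwise let $s=\kappa_L(\widehat g_L)$, so that $\alpha_s\le\sqrt{d/M_L}+\lambda(\widehat g)$, and put
$$\eta:=\|\widehat g_L\bar P_L-Q\|+\alpha_s+\xi/\sqrt{M_L}.$$

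We claim that $\mathcal E(\widehat h)\le C\eta$. This is trivial if $\eta>1/2$. If $\eta\le1/2$, then $\bar P_L[\widehat g_L]\le3/2$ and $\alpha_s\le1/2$. So Eq. (8) with $f=1$ gives $\widehat P_L[\widehat g_L]\le C$. Eq. (8) with $f=\pm\ell_h$ then gives
$$\sup_{h\in\mathcal H}\big|\widehat P_L[\widehat g_L\ell_h]-Q[\ell_h]\big|\le C\eta.$$
The claim follows because $\widehat h$ minimizes $\widehat P_L[\widehat g_L\ell_h]$.

By Theorem 10, $\mathbb E\eta\le C(\lambda(g)+\tau(g)+\sqrt{d/M_L})$. To finish, note that $\lambda(g)^2\le4\mathcal C(g)+1/N$ and $1/N\le\mathcal C(g)+d/M_L$. ∎

### E. Proof of Lemma 13

We follow Assouad's method. Under $Q^\sigma$, every classifier $h$ has
$$\mathcal E(h)=\gamma\sum_{j<d}\pi_j\mathbb I[h(x_j)\ne\sigma_j].$$
It suffices to show that flipping one sign $\sigma_j$ changes the law of $\widehat h$ by at most $1/2$ in total variation. Then, for uniform $\sigma$, each sign is missed with probability at least $1/4$, and the average excess risk is at least $\gamma/4$.

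Fix $j$. The inputs, the labels at inputs other than $x_j$, and the labels older than $u_j+2l_j$ have a joint law that does not depend on $\sigma_j$. Condition on them. By invariance, the learner depends on the remaining labels only through two conditionally independent objects:

1. the labels at $x_j$ with ages at most $u_j$;
2. the number $Y$ of positive labels at $x_j$ with ages in $I_j$.

We bound the expected total variation contributed by each.

*First object.* The expected number of these labels is at most $\pi_j(N+2u_j/G)\le3/\Sigma$. Each contributes Kullback–Leibler divergence $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. By the inequalities of Pinsker and Jensen, the contribution is at most $\sqrt{9\gamma^2/(2\Sigma)}<1/5$.

*Second object.* Let $n_+$ and $n_-$ count the occurrences of $x_j$ in the two halves of $I_j$, and let $n=n_++n_-$. There is no contribution if $n=0$. Otherwise $Y$ is a sum of $n$ independent Bernoulli variables with parameters $(1\pm\gamma)/2$. Up to reordering, flipping $\sigma_j$ changes $|n_+-n_-|$ of these parameters, each by $\gamma$. One such change moves the law of the sum by $\gamma\,\mathrm{TV}(Y',Y'+1)$, where $Y'$ is the sum of the other $n-1$ variables.

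A sum of independent Bernoulli variables has a unimodal law, so $\mathrm{TV}(Y',Y'+1)$ equals its largest atom. For $n\ge2$, its variance $v$ is at least $2(n-1)/9\ge n/9$. Fourier inversion bounds each atom by
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\sin^2(\theta/2)}\,d\theta\le\sqrt{\frac\pi{8v}}\le\frac2{\sqrt n}.$$
The bound $2/\sqrt n$ also holds for $n=1$.

The inputs with ages in $I_j$ are i.i.d. So, given $n$, the count $n_+$ is hypergeometric with mean $n/2$ and variance at most $n/4$. Hence $\mathbb E[\,|n_+-n_-|\mid n]\le\sqrt n$, and the second contribution is at most $2\gamma\le1/6$.

The two contributions sum to less than $1/2$. ∎

### F. Proofs of Theorem 4 and Corollary 5

For $n\in[T]$, the definition of $a_j$ gives $b(n)=|\{j:a_j<n\}|$.

**Upper bound.** Given windows $n_i$, let $\mathcal G_i$ for $i\in[L]$ consist of the harmonic means
$$g_i=\frac{n_i}{\sum_{t\le n_i}1/r_t},\qquad r\in\Theta,\tag{9}$$
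with $g_i=0$ wherever some $r_t$, $t\le n_i$, vanishes. These are at most $2^{b(n_i)}$ functions with values in $[0,G]$, so $\kappa_i\equiv b(n_i)$ is a valid cost.

Let $g$ be the chain of the true sequence $r$. Where $r_1,\dots,r_{n_i}$ are all positive, $dP_t=dQ/r_t$, and so $g_i\,d\bar P_i=dQ$. Elsewhere both measures vanish. Also $\bar P_0=Q$. Hence $\tau(g)=0$.

Choose $L=\max\{0,\lfloor\log_2(a_d/(GN))\rfloor\}$ and $n_i=2^iGN$ for $i\in[L]$. Then $M_i=2^iN$, $n_L\le a_d$, and $M_L\ge\frac12\max\{N,a_d/G\}$. In particular, $d/M_L\le2\rho^2$.

If $i\ge1$ and $n_i>a_j$, then $j<d$ and $M_i\ge\max\{N,a_j/G\}$. Summing a geometric series for each $j$ gives
$$\mathcal C(g)=\sum_{j<d}\ \sum_{i\in[L]:\,n_i>a_j}\frac1{M_{i-1}}\le\sum_{j<d}\frac4{\max\{N,a_j/G\}}\le4\rho^2.\tag{10}$$
Theorem 11 now gives $\mathbb E\,\mathcal E(\widehat h)\le C\rho$. The excess risk is also at most 1.

**Lower bound.** Apply Lemma 13 with $u_j=a_j$, $l_j=0$ and $\gamma=\min\{1,\sqrt\Sigma\}/12$. The terms of Eq. (4) are nonincreasing and $d\ge2$, so $\Sigma\ge\rho^2/2$.

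Let $\Theta$ consist of the sequences in Eq. (5) as $\sigma$ varies. A prefix of length $n$ depends only on the signs $\sigma_j$ with $a_j<n$, and there are at most $b(n)$ of them. So $\Theta$ has profile $b$, and $\mathfrak M(\Theta)\ge\gamma/4$. ∎

**Corollary 5.** Here $a_j=N\lceil j/k\rceil$ for $j\le d$. Therefore
$$\rho^2=\frac1N\sum_{j=1}^d\frac G{\max\{G,\lceil j/k\rceil\}}\asymp\frac{kG}N\sum_{j=1}^d\frac1{kG+j}\asymp\frac{kG}N\log\Big(1+\frac d{kG}\Big).\qquad∎$$

### G. Proof of Theorem 6

**Upper bound.** Put $x=d/(kG)$ and $R=\lceil(1+x)^{1/m}\rceil\ge2$. Let $L\ge0$ be the largest integer with $R^L\le\max\{1,x\}$. Since $R^m\ge1+x$, we have $L+1\le m$.

Use $n_i=R^iGN\le T$ for $i\in[L]$, with the classes in Eq. (9). Then $M_i=R^iN$ and $b(n_i)\le kGR^i$. The true chain has $\tau(g)=0$, and $R^{L+1}>x$ gives
$$B:=\frac N{kG}\Big(\mathcal C(g)+\frac d{M_L}\Big)\le(L+1)R.$$
There are three cases.

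- If $x<1$, then $L=0$ and $B=x\le2\log(1+x)$.
- If $x\ge1$ and $R=2$, then $B\le2(1+\log_2x)\le C\log(1+x)$.
- If $R\ge3$, then $(1+x)^{1/m}>2$, and so $B\le3m((1+x)^{1/m}-1)$.

Since $\log(1+x)\le m((1+x)^{1/m}-1)$, Theorem 11 gives the bound $C\rho_m$ in every case.

**Lower bound.** We construct one model $\Theta$ that is hard for every choice of windows.

*The model.* Set $\gamma=\min\{1,\rho_m/4\}/12$ and $k'=k-3\ge k/4$. Divide $[d-1]$ into consecutive groups of size $k'$, the last possibly smaller. Consider all pairs of strictly increasing sequences of positive integers $(\varphi_q)$ and $(\psi_q)$, indexed by the groups, with $\varphi_q\le\psi_q$. For $j$ in group $q$, let $c_j(t)$ be $+1$ up to age $N\varphi_q$, then $-1$ up to age $N\psi_q$, and then 0. Put the resulting sequences of Eq. (5) into $\Theta$, for all such pairs and all $\sigma$. These sequences do not depend on the masses $\pi_j$.

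Add the ratio sequences of two further streams, indexed by $s=\pm1$:
$$P_t(x_1,y)=\tfrac12\big(1+s\,c(t)y/3\big),\qquad Q=P_1,$$
where $c(t)$ is $+1$ on $[1,N]$, $-1$ on $(N,2N]$, and 0 afterwards. Their ratios are at most $2\le G$.

Let $J=\lceil n/N\rceil-1\ge1$. Apart from the two added sequences, a prefix of length $n$ is determined by the sets $\{\varphi_q\}\cap[J]$ and $\{\psi_q\}\cap[J]$ and by the signs of the first $J$ groups. So there are at most $2^{(k'+2)J}+2\le2^{kJ}$ prefixes, and $\Theta$ has profile $b$.

*A long first window.* Fix an $m$-window learner. If $t_1\ge2N$, its multisets have the same law under the two added streams. Its expected excess risk is then at least $1/6$ on one of them.

*A short first window.* Suppose that $t_1<2N$. Put $p_i=\lceil t_i/N\rceil$ for $i\in[m]$ and $p_{m+1}=t_{m+1}=\infty$, so that $1\le p_1\le2$. A *slot* is a pair $(i,l)$ with $i\in[m]$, $l\in\mathbb Z_{\ge0}$ and $p_i+2l<p_{i+1}$. There are $\lceil(p_{i+1}-p_i)/2\rceil$ slots with first coordinate $i$.

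Assign the groups to the first slots in lexicographic order. For $j$ in a group with slot $(i,l)$, take $u_j=Np_i$ and $l_j=Nl$. The values $\varphi=p_i+l$ and $\psi=p_i+2l$ increase strictly along the slots. Hence the streams of Section 4.4 satisfy Assumption 1 for $\Theta$. Moreover, $I_j\subseteq(t_i,t_{i+1}]$, which is either one window or the ignored part of the stream. So the learner has the invariance required by Lemma 13.

It remains to bound $\Sigma$. Let $d_i$ count the indices $j$ assigned to slots with first coordinate $i$. Put $y_0=kG$ and $y_i=kG+d_1+\dots+d_i$. If $d_i>0$, all slots with a smaller first coordinate hold full groups, so
$$p_i\le2+\frac2{k'}(d_1+\dots+d_{i-1}).$$
Using $G\ge2$ and $k'\ge k/4$, we obtain $\max\{N,Np_i/G\}\le8Ny_{i-1}/(kG)$. The inequality of arithmetic and geometric means then gives
$$\Sigma\ge\frac{kG}{8N}\sum_{i=1}^m\Big(\frac{y_i}{y_{i-1}}-1\Big)\ge\frac{kG}{8N}\,m\left(\Big(1+\frac{d-1}{kG}\Big)^{1/m}-1\right)\ge\frac{\rho_m^2}{16}.$$
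The last step uses $d-1\ge d/2$ and the concavity of $x\mapsto(1+x)^{1/m}-1$. Thus $\gamma\le\min\{1,\sqrt\Sigma\}/12$, and Lemma 13 gives excess risk at least $\gamma/4$. ∎

### H. Proof of Corollary 14

Take $n_i=2^iGN$ for $i\in[L]$, with $L$ maximal subject to $n_L\le T$. Then $M_L\ge T/(2G)$.

A list of local changes, with their ages, defines $r_t$ as the product of the factors of the changes with ages below $t$. Let $\mathcal G_i$ contain the functions in Eq. (9), truncated at $G$, for all lists whose multipliers have logarithms in $T^{-3}\mathbb Z\cap[-\log T,\log T]$.

By Sauer's lemma, $\mathcal A$ has at most $(2T+1)^\nu$ restrictions to $2T$ points. So lists of at most $J$ changes give at most
$$\big(1+T(2T+1)^\nu(2T^4+1)^2\big)^J\le\exp(C_1J\nu\log T)$$
restrictions, for an absolute constant $C_1$. Hence $\lceil C_1(J+1)\nu\log T\rceil$ is a valid cost, where $J$ is the length of the shortest list representing the function.

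Define $g_i$ from the true changes with ages below $n_i$, rounding the logarithms of their multipliers toward zero. Rounding changes each $r_t$, and hence the harmonic mean, by a factor between $e^{-T^{-2}}$ and $e^{T^{-2}}$. Let $\bar P_i^\circ$ be the average of $P_t^\circ$ over window $i$. Since $Q\le G\bar P_i^\circ$, truncation at $G$ does not increase the error. So $\|g_i\bar P_i^\circ-Q\|\le2T^{-2}$.

Also $\|g_i(\bar P_i-\bar P_i^\circ)\|\le Gn_i\delta$ and $\sum_in_i\le2T$. Therefore
$$\tau(g)\le2/T+2GT\delta.$$
The summation in Eq. (10) gives
$$\mathcal C(g)\le C\nu\log T\sum_{i=1}^L\frac{1+|\{j:v_j<n_i\}|}{M_{i-1}}\le C\nu\log T\Big(\frac1N+\sum_j\frac G{v_j}\Big).$$
Theorem 11 completes the proof. ∎
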